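# Exact Local Thompson Sampling for a Horde of Bandits: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the horde of bandits of Vaswani, Schmidt and Lakshmanan, the $n$ users of a recommender system share information through a Gaussian Markov random field (GMRF), and every recommendation takes time linear in the size of the social graph. We ask how far this cost can be reduced without changing the recommendations. For their prior, the identity plus the normalized Laplacian, we give an exact implementation of Thompson sampling in real arithmetic. After near-linear preprocessing, and for uniformly random target users, its expected cost per round is bounded independently of the graph. For every graph and target user, we then determine how many users' data an exact sampler must read in the worst case if it keeps nothing between rounds. The answer is tight up to one logarithmic factor, and up to a constant when the degrees are comparable. Greedy and UCB recommendations behave differently. Under the directed $k$-Cycle hypothesis, executing $O(n)$ rounds of either exactly takes $n^{2-o(1)}$ time, preprocessing included, on bounded-degree instances where Thompson sampling takes constant expected time per round.

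## 1 Introduction

Suppose that a recommender system with a very large social network has to choose an item for one user. That user may have rated few items, so the system would like to borrow information from their friends. The gang of bandits (GOB) model [7] does this by giving each user a linear bandit and coupling the preference vectors through the graph Laplacian. Vaswani, Schmidt and Lakshmanan [24] viewed the coupling as a GMRF prior. Using conjugate gradient and sampling by perturbation [22], they reduced the time per round from quadratic in the number of users to linear in the size of the graph, for both epoch-greedy and Thompson sampling (TS).

However, this still means a pass over the whole network to serve one person. The pass looks hard to avoid. On a connected graph, the posterior of the target user depends on the ratings of every other user. Restricting the computation to a neighbourhood changes the algorithm, and in a social network even a neighbourhood of small radius can contain most of the users.

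In this paper, we show that the pass is unnecessary for TS, because a posterior can be sampled without being computed. We work with the prior of [24] and prove three results.

- **An exact local sampler** (Section 3). With $d$ features, $K$ items, uniformly random target users and the rating model of [24], a round of TS takes $\tilde O(d^3+Kd)$ expected real operations for fixed hyperparameters. The hidden factors are logarithmic in $d$ and the horizon, and do not involve the graph.
- **A matching bound on the data that must be read** (Section 4.1). For exact samplers without memory between rounds, we characterize the worst-case number of users consulted, up to one logarithm. The characterization holds for every graph, target user, dimension and posterior reshaping factor.
- **Hardness of greedy and UCB** (Section 4.2). Under the $k$-Cycle hypothesis, and with subquadratic preprocessing, exact execution of these rules cannot beat linear time per round by a polynomial factor.

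Thus two algorithms that have essentially the same cost in [24] are, under this hypothesis, separated by a factor of $n^{1-o(1)}$. Our sampler leaves the distribution of the recommendations unchanged, so it also leaves the regret unchanged.

## 2 Related Work

**Bandits on social graphs:** Methods that are cheaper than the original GOB algorithm include clustering the users [13] and approximating the estimator [26]. Herbster et al. [14] obtain logarithmic time per round with different algorithms in an adversarial model without item features. Wu and Amini [25] extend GOB to kernels, and maintain a global posterior. We know of no earlier exact implementation of TS in this model whose cost is independent of the graph.

**Local linear algebra:** Estimating an entry of a matrix inverse by random walks goes back to von Neumann and Ulam [12]. The walk expansion of Gaussian means and variances is developed in [20], and our Lemma 1 is a block version of it. Andoni, Krauthgamer and Pogrow [5] approximate one coordinate of a diagonally dominant system in sublinear time and prove worst-case probe lower bounds. Such methods give approximations whose cost grows with the accuracy.

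**Exact sampling:** Local perfect samplers were developed by Anand and Jerrum [3]. The closest result to our Theorem 1 is that of Liu, Wang and Yin [18], who treat finite spin systems whose edge interactions have strength at most of the order of the reciprocal of the maximum degree. Our spins are unbounded vectors, and our interactions need not satisfy such a condition.

We use a Bernoulli factory [17], namely rejection sampling with a Poisson number of unbiased estimates [6]. Dughmi et al. [10] showed that exponential weights can be sampled exactly from noisy values. Chen et al. [9] showed that log-concave sampling, unlike optimization, reaches error $\delta$ at cost $\mathrm{polylog}(1/\delta)$ from light-tailed stochastic gradients. Exact Gaussian tilting is also the subject of the preprint [27]. The principle that sampling tolerates noise is therefore not ours. Neither is the use of Kashin's representation [15, 19] to treat a vector mean one coordinate at a time, which appears in [11].

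**Lower bounds:** Lemma 4 adapts the decision tree argument of O'Donnell and Servedio [21]. Theorem 3 follows the approach of Probst Gutenberg, Vassilevska Williams and Wein [23], who reduce cycle detection to dynamic shortest paths. In our setting the graph is fixed and only ratings arrive.

## 3 Sampling One User of the Horde

We first recall the model, then express the posterior of one user through walks, and then use the walks to sample. Norms are Euclidean or operator norms, $\mathbf 1$ is the all-ones vector, and vector inequalities are entrywise. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

### 3.1 Gang of Bandits Framework

The users are the nodes of a simple graph with $n$ nodes, $m$ edges and degrees $D_j\ge1$. Let $N_{jk}=(D_jD_k)^{-1/2}$ on edges and $N_{jk}=0$ elsewhere. As in [24], $L=2I-N$ is the normalized Laplacian plus the identity.

In each round a target user $i$ arrives with $K$ items, whose features $x\in\mathbb R^d$ satisfy $\|x\|\le1$. The system recommends one item and observes a rating $r\in[0,1]$. Summing over the past rounds of user $j$, put $A_j=\sigma^{-2}\sum xx^T$ and $b_j=\sigma^{-2}\sum rx$. The posterior has precision and mean

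$$\Sigma=\mathrm{blockdiag}(A_1,\dots,A_n)+\lambda L\otimes I_d,\qquad \mu=\Sigma^{-1}b .$$

TS draws $\tilde w$ from

$$\pi_i=\mathcal N\big(\mu_i,\;v^2(\Sigma^{-1})_{ii}\big)$$

and recommends the item maximizing $\tilde w^Tx$. Here $v=1$ gives the posterior itself, and other values $v>0$ give the posterior reshaping [8] used in the experiments of [24].

We summarize the data of user $j$ in a *record* $(Z_j,u_j)$, where

$$M_j=2\lambda I+A_j,\qquad Z_j=2\lambda M_j^{-1},\qquad u_j=M_j^{-1}b_j .$$

Thus $u_j$ is the ridge estimate from the user's own ratings, and $0\prec Z_j\preceq I$. Each round changes one record. Given a bound $B\ge\max_j\|u_j\|$, we write

$$\beta=2\lambda B^2/v^2 .$$

### 3.2 Connection to Random Walks

Define

$$P=N/2,\qquad \Gamma=(I-P)^{-1}=2L^{-1},\qquad h=\Gamma\mathbf 1,\qquad c=\Gamma h .$$

The vector $h$ is a Katz centrality [16]. With $s_j=\sqrt{D_j}$ we have $Ps=s/2$, so $\|P\|\le1/2$. Since $P$ has zero diagonal and $\mathbf 1\le s/\sqrt{D_{\min}}$, the series $\Gamma=\sum_kP^k$ gives

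$$1\le\Gamma_{jj}\le\tfrac32,\qquad 1\le h_j\le2\sqrt{\tfrac{D_j}{D_{\min}}},\qquad h_j\le c_j\le4\sqrt{\tfrac{D_j}{D_{\min}}},\qquad \sum_jc_j^2\le16n. \tag{1}$$

A *walk* is a sequence $\gamma=(\gamma_0,\dots,\gamma_k)$ with $\gamma_0=i$ and length $k\ge1$. Its weight is $p(\gamma)=\prod_lP_{\gamma_{l-1}\gamma_l}$. It is *closed* if $\gamma_k=i$, and it is an *excursion* if this is its first return to $i$. For $j\ne i$, splitting at the first visit to $j$ gives

$$\sum_{\gamma\ni j}p(\gamma)=\frac{\Gamma_{ij}h_j}{\Gamma_{jj}},\qquad \sum_{\text{closed }\gamma\ni j}p(\gamma)=\frac{\Gamma_{ij}^2}{\Gamma_{jj}}. \tag{2}$$

Let $R$ be the Cholesky factor of $Z_i$, so that $RR^T=Z_i$. Put $\Pi_\gamma=R^TZ_{\gamma_1}\cdots Z_{\gamma_{k-1}}$, and note that $\|\Pi_\gamma\|\le1$.

**Lemma 1.** *Let*

$$\nu=\frac{\sqrt{2\lambda}}{v}\sum_\gamma p(\gamma)\Pi_\gamma u_{\gamma_k},\qquad C=I+\sum_{\text{closed }\gamma}p(\gamma)\Pi_\gamma R,\qquad E=\sum_{\text{excursions }\gamma}p(\gamma)\Pi_\gamma R .$$

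*Then $y\sim\mathcal N(\nu,C)$ if and only if $u_i+\frac{v}{\sqrt{2\lambda}}Ry\sim\pi_i$. Moreover $E$ is symmetric, $\|E\|\le1/3$, and $C=(I-E)^{-1}$.*

*Proof.* Let $M$ and $Z$ be block diagonal with blocks $M_j$ and $Z_j$. Then $\Sigma=M(I-Z(P\otimes I))$, so

$$\Sigma^{-1}=\sum_{k\ge0}\big(Z(P\otimes I)\big)^kM^{-1}.$$

Reading off block $i$ gives $\mu_i=u_i+\frac v{\sqrt{2\lambda}}R\nu$ and $(\Sigma^{-1})_{ii}=RCR^T/(2\lambda)$. The first claim follows because $R$ is invertible.

Each closed walk is a unique concatenation of excursions. Both $p(\gamma)$ and $\Pi_\gamma R$ are multiplicative under concatenation, the latter because $RR^T=Z_i$. Hence the excursions have total weight $1-1/\Gamma_{ii}\le1/3$, and $C=\sum_kE^k$. Reversing an excursion preserves its weight and transposes its matrix, so $E$ is symmetric. ∎

### 3.3 Scalability

We count operations on real numbers, including elementary functions and draws of uniform and normal variables. The algorithm uses one fixed $d\times2d$ matrix that depends only on $d$. Its existence is proved probabilistically [19], and dispensing with it costs a further factor of $d$.

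**Theorem 1.** *After $O(m\log n+nd^2)$ preprocessing, TS can be executed exactly on any graph and any history. A round with target user $i$ takes*

$$O\big((d+\beta c_i^2)\,d^2\log(2d)+Kd\big)$$

*expected operations, where $B$ is the largest value of $\|u_j\|$ seen so far.*

*Proof sketch.* One random walk gives a bounded unbiased estimate of $\nu$. A random product of excursions gives one of $H=(C-I/4)^{1/2}$. A Bernoulli factory converts bounded unbiased estimates of a vector into an exact Gaussian centred at that vector. We apply it to $\nu$ and to $Hz$, with $z$ standard normal, and add the results. Appendix A has the full proof. ∎

The graph enters only through $c_i^2$. By (1), this is at most $16D_i/D_{\min}$, and its average over users is at most 16 on every graph. Under the assumptions of [24] we can also bound $\beta$.

**Corollary 1.** *Suppose that the ratings of user $j$ are $x^Tw_j^*+\eta$, where $\|w_j^*\|\le1$ and $\eta$ is $\sigma$-sub-Gaussian given the past, the user and the item. Suppose that each target user is uniform and independent of the past. Then each of the first $T$ rounds has expected cost*

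$$O\left(\Big(d+\frac{\lambda+d\log(2T+T/(\lambda\sigma^2))}{v^2}\Big)d^2\log(2d)+Kd\right).$$

*On graphs with $D_{\max}/D_{\min}=O(1)$, the same holds for arbitrary target users.*

For comparison, a single conjugate gradient iteration in [24] costs $O(nd^2+md)$. Appendix D extends the sampler to other Laplacian priors, including that of [7], at a cost polynomial in the strength of the coupling.

## 4 Limits for the Bandit Algorithms

Theorem 1 charges more for central users, for large $d$ and for small $v$. We first show that these dependences are real for local samplers. We then turn to the deterministic rules.

### 4.1 Thompson Sampling

Fix the graph and $i,d,\lambda,\sigma,v,B$. A *local sampler* knows these and has unlimited computing power, but learns about the history only by reading records. It reads the record of $i$, adaptively *probes* other records, and outputs a vector. The output must have law $\pi_i$ for every history with $\max_j\|u_j\|\le B$.

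The cost of a sampler is the supremum over these histories of the expected number of distinct records read. Let $Q_i^*$ be the infimum of the cost over local samplers. For a set of users $S$, put $a(S)=\sum_{j\notin S}\Gamma_{ij}h_j$, and define

$$Q_i=\min_{S\ni i}\Big\{|S|+\beta\,a(S)^2+\sqrt{\beta d}\;a(S)+d\sum_{j\notin S}\Gamma_{ij}^2\Big\}.$$

**Theorem 2.** *For every graph, user and choice of parameters,*

$$\Omega(Q_i/\Lambda)\le Q_i^*\le O(Q_i),\qquad \Lambda=\min\Big\{\max_{j\ne i}\frac{D_j}{D_{\min}},\ \log_2(2+\beta D_i)\Big\}.$$

*If $\beta\ge1$, then also $Q_i^*\ge h_i^2/36$.*

*Proof sketch.* For the upper bound, we read all of $S$ and sample the walks that leave it. The lower bound has two parts. First, whatever the sampler outputs without probing $j$ must be consistent with every possible record of $j$. Choosing the least favourable record for each output gives the two terms involving $d$. Second, on random records, unbiasedness forces the influence of the unread users to appear as variance in the output. The posterior limits that variance, which gives the quadratic term. Appendix B has the full proof. ∎

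The formula describes a nearly optimal strategy: consult the most influential users in full and poll the others. On a connected graph with $B>0$, the set $S$ grows to the whole network as $v\to0$. Posterior reshaping therefore has a computational price.

### 4.2 Greedy and UCB

The exploitation step of epoch-greedy and the UCB algorithm of [7] both choose an item maximizing

$$x^T\mu_i+\alpha_t\sqrt{x^T(\Sigma^{-1})_{ii}\,x}, \tag{3}$$

with $\alpha_t=0$ for greedy. We let all ratings enter the posterior, as in the experiments of [24]. The next bound allows arbitrary data structures, and rests on the following hypothesis [4, 23], which we use in its directed, randomized form.

**$k$-Cycle hypothesis.** For every $\epsilon>0$ there is a $k\ge3$ such that no bounded-error word-RAM algorithm detects a directed $k$-cycle in graphs with $m_0$ arcs in time $O(m_0^{2-\epsilon})$.

**Theorem 3.** *Assume the $k$-Cycle hypothesis, and fix any multipliers $\alpha_t\ge0$. For every $\epsilon>0$ there is a constant $C_\epsilon$ such that no word-RAM algorithm executes $C_\epsilon n$ rounds of rule (3), with overall success probability $2/3$, in total time $O(n^{2-\epsilon})$ including preprocessing. This holds even for maximum degree 4, $d=\lambda=\sigma=1$, $K=2$, features $\pm1$, $B\le1$, and ratings of $C_\epsilon\log n$ bits.*

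*Proof sketch.* We turn the cycle problem into many distance queries in a bounded-degree graph. The influence of a rating decays exponentially with distance. After giving one user positive evidence and another a calibrated amount of negative evidence, the second user's recommendation reveals whether the two are close. Appendix C has the full proof. ∎

On these same instances, Theorem 1 executes TS with $v=1$ in $O(1)$ expected real operations per round. The hardness comes from inverse-polynomial gaps between items, so it does not apply to rules that maximize (3) only up to a constant tolerance.

## 5 Examples

We evaluate Theorem 2 in three cases. In each, $\Lambda=1$ and $1\le h_j\le2$ for $j\ne i$, so the answer is tight up to a constant.

| Target user | $\Gamma_{ij}$ for $j\ne i$ | $Q_i^*$ |
|---|---|---|
| Any node of a cycle | between $4^{-r}$ and $2^{1-r}$ at distance $r$ | $\Theta(\min\{n,\ \log(1+d+\beta)\})$ |
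| Any node of a clique | $\Theta(1/n)$ | $\Theta(\min\{n,\ 1+\beta+\sqrt{\beta d}+d/n\})$ |
| Centre of a star | $\Theta(1/\sqrt n)$ | $\Theta(\min\{n,\ d+\beta n\})$ |

**Cycle:** Taking $S$ to be an interval gives the upper bound. Conversely, a set of size $r<n$ misses a node within distance $r$, so its value is at least $r+(\beta+d)16^{-r}$.

**Clique and star:** Either $|S|>n/2$, or at least half of the other users lie outside $S$. So, up to a constant, the minimum is attained by $\{i\}$ or by the set of all users. At the centre of a star $c_i^2=\Theta(n)$. Hence both terms of $d+\beta c_i^2$ in Theorem 1 are needed, until it becomes cheaper to read every record.

## 6 Discussion

For the prior of [24] and uniformly random users, the dependence of the per-round cost on the graph can be removed entirely for TS. For exact greedy and UCB it is essentially necessary under the $k$-Cycle hypothesis, unless one allows nearly quadratic preprocessing. We have not optimized the constants or run experiments, and we make no claim that the sampler is faster on the datasets of [24].

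Theorem 2 does not cover samplers that maintain summaries of many users between rounds. We leave open whether such summaries can make TS cheap when an adversary keeps choosing the hubs of an irregular graph.

# Supplementary Material

## A Running Time of Thompson Sampling

The proof uses the following lemma, which we prove afterwards.

**Lemma 2.** *Given $\rho$ and independent copies of a random vector $\xi\in\mathbb R^d$ with $\|\xi\|\le\rho$, one can sample exactly from $\mathcal N(\mathbb E\xi,I/8)$. In expectation this uses $O(\rho^2+\rho\sqrt d)$ copies and $O((1+\rho^2+\rho\sqrt d)\,d^2\log(2d))$ other operations.*

Whether a copy is requested is decided before it is generated. By Wald's identity, the expected cost of all copies is therefore their expected number times the expected cost of one.

**Proof of Theorem 1.**

*Preprocessing.* Let $k_0=\lceil\log_2n\rceil+1$, and compute

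$$\bar h=\sum_{k<k_0}P^k\mathbf 1+2^{1-k_0}s .$$

Since $P^{k_0}\mathbf 1\le2^{-k_0}s$ and $Ps=s/2$, we have $\mathbf 1+P\bar h\le\bar h$. Also $\bar h\le h+\mathbf 1\le2h$.

Define a Markov chain as follows. At node $j$ it stops with probability $1/\bar h_j$, moves to $l$ with probability $P_{jl}\bar h_l/\bar h_j$, and aborts with the remaining probability. Alias tables, built in $O(m)$ time, make each step cost $O(1)$.

*Estimating the mean.* Run the chain from $i$. By telescoping, it follows a given walk $\gamma$ and then stops with probability $p(\gamma)/\bar h_i$. In that case set

$$\xi=\bar h_i\frac{\sqrt{2\lambda}}v\,\Pi_\gamma u_{\gamma_k}.$$

Set $\xi=0$ if the chain aborts or stops without moving. Then $\mathbb E\xi=\nu$ and $\|\xi\|\le\sqrt\beta\,\bar h_i$.

The chain is at $j$ after $k$ moves with probability $(P^k)_{ij}\bar h_j/\bar h_i$. So its expected number of visits, counting the start, is $(\Gamma\bar h)_i/\bar h_i\le2c_i/\bar h_i$. Lemma 2 now produces $y'\sim\mathcal N(\nu,I/8)$, and the expected total number of visits is

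$$O\Big(\big(\beta\bar h_i^2+\sqrt{\beta d}\,\bar h_i\big)\frac{c_i}{\bar h_i}\Big)=O(d+\beta c_i^2).$$

*Estimating the covariance.* Move from $i$ to a uniform neighbour. Then, until the walk returns to $i$, abort with probability $1/2$ and otherwise move to a uniform neighbour. An excursion $\gamma$ of length $k$ occurs with probability

$$2^{1-k}\prod_{l<k}D_{\gamma_l}^{-1}=2p(\gamma).$$

Set $\hat E=\Pi_\gamma R$ on return and $\hat E=0$ otherwise. Then $\mathbb E\hat E=2E$ and $\|\hat E\|\le1$, and an attempt takes $O(1)$ expected steps.

Consider the power series

$$\psi(t)=\tfrac{\sqrt3}2(1+t/3)^{1/2}(1-t)^{-1/2}=\sum_{k\ge0}\psi_kt^k,\qquad \psi(t)^2=\frac1{1-t}-\frac14 .$$

The coefficients of $(1-t)^{-1/2}$ lie in $[0,1]$, and those of $(1+t/3)^{1/2}$ have absolute sum at most $3/2$. So $|\psi_k|\le2$, and $\psi_k$ can be computed in $O(k+1)$ operations. By Lemma 1, $H=\psi(E)$ is symmetric and $H^2=C-I/4$.

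Draw $J$ with $\Pr(J=k)=2^{-k-1}$ for $k\ge0$, and put

$$\hat H=2\psi_J\,\hat E_1\cdots\hat E_J,$$

using independent attempts. Then $\mathbb E\hat H=\sum_k2^{-k}\psi_k(2E)^k=H$, $\|\hat H\|\le4$ and $\mathbb EJ=1$.

Draw $z\sim\mathcal N(0,I)$ once, and apply Lemma 2 to copies of $\hat Hz$ with $\rho=4\|z\|$. Given $z$, the output $y''$ has law $\mathcal N(Hz,I/8)$. The expected number of copies is $O(\mathbb E\|z\|^2+\sqrt d\,\mathbb E\|z\|)=O(d)$.

*Combining the two.* The vectors $y'$ and $y''$ are independent, so

$$y'+y''\sim\mathcal N(\nu,H^2+I/4)=\mathcal N(\nu,C).$$

Lemma 1 converts this into a sample from $\pi_i$. Every matrix product above is applied to a vector from right to left, at $O(d^2)$ operations per step of a walk. Computing $R$ and updating the record and $B$ take $O(d^3)$, and selecting the item takes $O(Kd)$. Adding the other operations of Lemma 2 proves the theorem. ∎

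**Proof of Lemma 2.** By rescaling, it suffices to sample from $\mathcal N(\mathbb E\xi,I)$. The case $\rho=0$ is trivial.

*A scalar with small range.* Let $|\zeta|\le\varepsilon\le1$ and $\mathbb E\zeta=\bar\zeta$, and let $\phi$ be the standard normal density. Propose $y$ from the equal mixture of $\mathcal N(\pm\varepsilon,1)$, whose density is $\phi(y)e^{-\varepsilon^2/2}\cosh(\varepsilon y)$. Draw $J\sim\mathrm{Poisson}(2\varepsilon|y|)$ and copies $\zeta_1,\dots,\zeta_J$. Accept with probability

$$\frac{e^{\varepsilon|y|}}{2\cosh(\varepsilon y)}\prod_{l=1}^J\frac{1+\mathrm{sgn}(y)\,\zeta_l/\varepsilon}{2}\in[0,1],$$

and repeat until acceptance.

Given $y$, the product has expectation $e^{\bar\zeta y-\varepsilon|y|}$. So the density of proposing and accepting $y$ is

$$\tfrac12e^{(\bar\zeta^2-\varepsilon^2)/2}\,\phi(y-\bar\zeta).$$

The output is therefore exactly $\mathcal N(\bar\zeta,1)$. A trial succeeds with probability at least $e^{-1/2}/2$ and uses $2\varepsilon\mathbb E|y|\le2\sqrt2\,\varepsilon$ copies on average. The expected total is at most $10\varepsilon$ copies and $O(1)$ other operations.

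*A scalar with any range.* If $\varepsilon>1$, let $k=\lceil\varepsilon^2\rceil$. Run the procedure $k$ times on $\zeta/\sqrt k$, add the outputs and divide by $\sqrt k$. The result is $\mathcal N(\bar\zeta,1)$. In both cases we use at most $10(\varepsilon+\varepsilon^2)$ copies on average.

*A vector.* We use Kashin's representation in the form proved by Lyubarskii and Vershynin [19]. There are absolute constants $K_0$ and $\eta_0<1$ such that, for every $d$, some $U\in\mathbb R^{d\times2d}$ with $UU^T=I$ has the following property. For any $x$, $k$ iterations of their truncation algorithm, each costing $O(d^2)$, give $\zeta'$ with

$$\|\zeta'\|_\infty\le K_0\|x\|/\sqrt d,\qquad\|x-U\zeta'\|\le\eta_0^k\|x\|.$$

Choose $k=O(\log 2d)$ with $\eta_0^k\le d^{-1/2}$, and set $\zeta(x)=\zeta'+U^T(x-U\zeta')$. Then $U\zeta(x)=x$ and $\|\zeta(x)\|_\infty\le(K_0+1)\|x\|/\sqrt d$.

Apply the scalar procedure to each of the $2d$ coordinates of $\zeta(\xi)$, with fresh copies and $\varepsilon=(K_0+1)\rho/\sqrt d$. This samples $\mathcal N(\mathbb E\zeta(\xi),I_{2d})$, and multiplying by $U$ gives $\mathcal N(\mathbb E\xi,I_d)$. The expected number of copies is at most $20d(\varepsilon+\varepsilon^2)=O(\rho\sqrt d+\rho^2)$, and each is processed in $O(d^2\log2d)$ operations. ∎

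Without $U$, one can apply the scalar procedure to the coordinates of $\xi$ with $\varepsilon=\rho$. This loses at most a factor of $d$.

**Proof of Corollary 1.** Write $b_j=A_jw_j^*+g_j$, where $g_j=\sum(\eta/\sigma)(x/\sigma)$. Since $M_j\succeq2\lambda I$ and $\|M_j^{-1}A_j\|\le1$,

$$\sqrt{2\lambda}\,\|u_j\|\le\sqrt{2\lambda}+(g_j^TM_j^{-1}g_j)^{1/2}.$$

Theorem 1 of [1], for predictable features and conditionally 1-sub-Gaussian noise, states that with probability at least $1-\delta$, at all times,

$$g_j^TM_j^{-1}g_j\le\log\det\big(M_j/(2\lambda)\big)+2\log(1/\delta).$$

Apply it with confidence parameter $\delta/T$ to the first, second, ..., $T$-th distinct user to appear, setting the features to zero in other users' rounds. With probability at least $1-\delta$, throughout the first $T$ rounds,

$$2\lambda B^2\le4\lambda+2d\log\big(1+T/(2\lambda\sigma^2)\big)+4\log(T/\delta).$$

Integrating this tail bounds $\mathbb E\beta$. By (1), $\mathbb E[\beta c_i^2]\le16\,\mathbb E\beta$ for a uniform independent user, and $c_i^2=O(1)$ for every user when the degree ratio is bounded. Theorem 1 completes the proof. ∎

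## B Probe Complexity

**Proof of Theorem 2, upper bound.** Read the records in $S$. They determine the contribution $\nu_S$ to $\nu$ of the walks that stay in $S$. Let $W$ be the total weight of the other walks. By (2), $W\le a(S)$.

If $W>0$, draw one of these walks with probability $p(\gamma)/W$, which requires no probes. Read its records and form $\xi=W\frac{\sqrt{2\lambda}}v\Pi_\gamma u_{\gamma_k}$. Then $\mathbb E\xi=\nu-\nu_S$ and $\|\xi\|\le\sqrt\beta\,W$. By (2), a copy probes at most $a(S)/W$ users outside $S$ on average. Lemma 2, followed by a shift by $\nu_S$, gives $y'$ using

$$O\big((\beta W^2+\sqrt{\beta d}\,W)\,a(S)/W\big)=O\big(\beta a(S)^2+\sqrt{\beta d}\,a(S)\big)$$

further probes. If $W=0$, no further probes are needed for $y'$.

Generate $y''$ as in Appendix A, reading records only after an attempt has returned to $i$. There are $O(d)$ attempts on average, and by (2) each probes $j$ with probability at most $2\Gamma_{ij}^2$. Minimizing over $S$ gives $Q_i^*=O(Q_i)$. ∎

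**Proof of Theorem 2, lower bound.** Fix a local sampler of cost $q\ge1$, and let $e_1$ be the first basis vector of $\mathbb R^d$.

*Idealized records.* We will use records with $(Z_i,u_i)=(I,Be_1)$, and with $I/2\preceq Z_j\preceq I$ and $\|u_j\|\le B$ for $j\neq i$. These need not arise from a history, so we first justify their use.

Every pair $A_j\succ0$, $b_j\in\mathbb R^d$ does arise from a history. Indeed, write $\sigma^2A_j=\sum_l\chi_lf_lf_l^T$ and $\sigma^2b_j=\sum_l\omega_lf_l$ in an orthonormal eigenbasis, with signs chosen so that $\omega_l\ge0$. For each $l$, let the user rate the item $\sqrt{\chi_l/k}\,f_l$ a total of $k$ times, each time with rating $\omega_l/\sqrt{k\chi_l}$. For large $k$ these items and ratings are admissible.

Consequently, for $0<\tau<1$, the scaled records $(\tau Z_j,\sqrt\tau u_j)$ arise from a history. In Lemma 1, this scaling multiplies the contribution of a walk of length $k$ by $\tau^k$. Our sampler therefore samples $\mathcal N(\nu,C)$ on all idealized records, at cost at most $q$, with $P$ replaced by $\tau P$.

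The argument below uses only that $P$ is symmetric and nonnegative, has zero diagonal, and satisfies $Ps\le s/2$. These properties hold for $\tau P$, and $Q_i$ and $h_i$ are continuous in $\tau$. We may thus write $P$ for $\tau P$ and let $\tau\to1$ at the end.

We need two lemmas, which are proved below.

**Lemma 3.** *Let $\varphi_j=\sqrt{\beta d}\,\Gamma_{ij}h_j+d\,\Gamma_{ij}^2$. When every record is $(I,Be_1)$, each $j\ne i$ is probed with probability $\Omega(\min\{1,\varphi_j\})$.*

**Lemma 4.** *Let $X_j$ be finitely many independent bits with $\Pr(X_j=0)=\theta\in(0,1)$. Suppose that an algorithm adaptively reads a set $V$ of them and outputs $Y$ with $\mathbb E[Y\mid X]=f(X)$ and $\mathrm{Var}(Y\mid X)\le3/2$. Let $\partial_jf=f|_{X_j=1}-f|_{X_j=0}$. Then*

$$\sum_j\mathbb E\big[\partial_jf\cdot1\{j\notin V\}\big]\le\sqrt{\frac{3\,\mathbb E|V|}{2\theta(1-\theta)}} .$$

*The terms involving $d$.* Let $S_0=\{i\}\cup\{j\ne i:\varphi_j\ge1\}$. Summing Lemma 3 over $j$ gives

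$$|S_0|+\sum_{j\notin S_0}\varphi_j=O(q). \tag{4}$$

*The quadratic term.* We apply Lemma 4 twice. Each time, the bit $X_j$ determines the record of user $j\ne i$, and $Y$ is the first coordinate of $y\sim\mathcal N(\nu,C)$. Then $f$ is the first coordinate of $\nu$, and $\mathrm{Var}(Y\mid X)\le\Gamma_{ii}\le3/2$. Let $S$ consist of the users read with probability more than $1/4$. Then $i\in S$ and $|S|\le4q$.

First take $\theta=1/2$ and records $(I,(2X_j-1)Be_1)$. Here $\partial_jf=2\sqrt\beta\,\Gamma_{ij}$, so

$$\tfrac32\sqrt\beta\sum_{j\notin S}\Gamma_{ij}\le\sqrt{6q}. \tag{5}$$

The bound on $h_j$ in (1) then gives $\beta a(S)^2=O(q\max_{j\ne i}D_j/D_{\min})$.

If $\beta\ge1$, then (5), Cauchy–Schwarz and $\|\Gamma\|\le2$ also give

$$h_i=\sum_j\Gamma_{ij}\le2\sqrt{|S|}+\tfrac23\sqrt{6q}\le6\sqrt q .$$

This is the last claim of the theorem.

Next take $\ell=\lceil\log_2(2+\beta D_i)\rceil$ and $\theta=1/(4\ell)$. Use the record $(I,Be_1)$ if $X_j=1$ and $(I/2,Be_1/2)$ if $X_j=0$. Then

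$$f(X)=\sqrt\beta\sum_\gamma p(\gamma)\,2^{-\#\{\text{visits of }\gamma\text{ to users with bit }0\}} .$$

Every walk contributes nonnegatively to $\partial_jf$. A walk through $j$ contributes at least $\sqrt\beta\,p(\gamma)/2$ when all its other bits equal 1. If $j\notin S$ and the walk has length at most $\ell$, then with probability at least $1-\theta\ell-1/4=1/2$ this happens and $j$ is unread. Lemma 4 gives

$$\frac{\sqrt\beta}4\sum_{j\notin S}\ \sum_{\gamma\ni j,\ \text{length}\le\ell}p(\gamma)\le\sqrt{8\ell q}.$$

Walks of length $k$ have total weight at most $2^{-k}\sqrt{D_i}$, and each visits at most $k$ users other than $i$. Since $\sqrt{\beta D_i}\le2^{\ell/2}$, the longer walks satisfy

$$\sqrt\beta\sum_{j\notin S}\ \sum_{\gamma\ni j,\ \text{length}>\ell}p(\gamma)\le\sqrt{\beta D_i}\sum_{k>\ell}k2^{-k}\le(\ell+2)2^{-\ell/2}\le3 .$$

By (1) and (2), $\frac23\sqrt\beta\,a(S)\le4\sqrt{8\ell q}+3$. Hence $\beta a(S)^2=O(\ell q)$.

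*Conclusion.* One of the two applications gives a set $S$ with $|S|+\beta a(S)^2=O(\Lambda q)$. Evaluating the definition of $Q_i$ at $S\cup S_0$ and using (4), we obtain $Q_i=O(\Lambda q)$. ∎

**Proof of Lemma 3.** On the given records the output is $y\sim\mathcal N(\nu_0,\Gamma_{ii}I)$ for some $\nu_0$. Put $z=(y-\nu_0)/\sqrt{\Gamma_{ii}}$, which is standard normal.

For a unit vector $\omega$ with $\omega^Te_1\ge0$, change only the record of $j$, to $Z_j=I-\frac12\omega\omega^T$ and $u_j=BZ_je_1$. The contribution of a walk that visits $j$ exactly $k$ times is then multiplied by

$$Z_j^k=I-(1-2^{-k})\,\omega\omega^T.$$

So the component of $z$ orthogonal to $\omega$ keeps its law, and independently $\omega^Tz\sim\mathcal N(-\Delta,\frac1{1+t})$. By (1) and (2),

$$t\ge\frac{\Gamma_{ij}^2}{2\Gamma_{jj}\Gamma_{ii}}\ge\frac29\Gamma_{ij}^2,\qquad \Delta\ge\frac{\sqrt\beta\,(\omega^Te_1)\,\Gamma_{ij}h_j}{2\Gamma_{jj}\sqrt{\Gamma_{ii}}}\ge\frac{\sqrt\beta}4(\omega^Te_1)\,\Gamma_{ij}h_j .$$

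At a point with $z_\omega=\omega^Tz\ge0$, the ratio of the new density to the old one is

$$\sqrt{1+t}\,\exp\Big(\frac{z_\omega^2-(1+t)(z_\omega+\Delta)^2}2\Big)\le\exp\Big(-\frac t2(z_\omega^2-1)-z_\omega\Delta\Big).$$

Let $\mathcal A=\{z:z_1\ge0,\ \|z\|^2\ge2+d/2\}$. Its standard normal probability is positive for every $d$ and tends to $1/2$, so it is bounded below by an absolute constant.

For $z\in\mathcal A$, let $\omega$ bisect the angle between $e_1$ and $z$. Then $\omega^Te_1\ge1/\sqrt2$ and $z_\omega^2\ge\|z\|^2/2\ge1+d/4$. The density ratio is thus at most

$$\exp\big(-td/8-\sqrt d\,\Delta/2\big)\le e^{-\varphi_j/36}.$$

The measure $\Pr(z\in\cdot\,,\ j\text{ is not probed})$ is the same for all these inputs. Its density is therefore, almost everywhere, at most the output density for each $\omega$ in a countable dense set, and by continuity for every $\omega$. On $\mathcal A$ it is thus at most $e^{-\varphi_j/36}$ times the standard normal density. On the original records,

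$$\Pr(j\text{ is probed})\ge\Pr(\mathcal A)\,(1-e^{-\varphi_j/36}),$$

which proves the lemma. ∎

**Proof of Lemma 4.** Put $\chi_j=X_j-\mathbb EX_j$. Once the algorithm's randomness and the other bits are fixed, neither $1\{j\notin V\}$ nor $Y1\{j\notin V\}$ depends on $X_j$. Hence

$$\mathbb E[(Y-f)\chi_j1\{j\notin V\}]=-\theta(1-\theta)\,\mathbb E[\partial_jf\cdot1\{j\notin V\}].$$

Unbiasedness gives $\mathbb E[(Y-f)\chi_j]=0$. Subtracting and summing over $j$,

$$\theta(1-\theta)\sum_j\mathbb E[\partial_jf\cdot1\{j\notin V\}]=\mathbb E\Big[(Y-f)\sum_{j\in V}\chi_j\Big].$$

In the order of reading, the $\chi_j$ are martingale differences of conditional variance $\theta(1-\theta)$. So $\mathbb E(\sum_{j\in V}\chi_j)^2=\theta(1-\theta)\,\mathbb E|V|$. The lemma follows from Cauchy–Schwarz and $\mathbb E(Y-f)^2\le3/2$. ∎

## C Hardness of Greedy and UCB

**Proof of Theorem 3.** We may assume $\epsilon<1$. Take the $k$ given by the hypothesis for $\epsilon/2$. Constants in this proof may depend on $k$.

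*Layering.* Colour the vertices of the directed graph uniformly with $0,\dots,k-1$, and keep only the arcs from colour $l$ to colour $l+1$ modulo $k$ [2]. A fixed $k$-cycle survives with probability at least $k^{-k}$. Split each vertex $g$ of colour 0 into $g$, which keeps its outgoing arcs, and $g'$ in a new layer $k$, which receives its incoming arcs. A surviving $k$-cycle is then a directed path from some $g$ to $g'$.

Discard isolated vertices. Let $m_1\le m_0$ be the number of remaining arcs, which we may assume positive, and put $\ell=\lceil\log_2(2m_1)\rceil$.

*The social graph.* Replace each vertex by a root with two binary trees attached. The out-tree has one leaf per outgoing arc, the in-tree has one leaf per incoming arc, and all leaves have depth exactly $\ell$. A tree with no arcs is omitted. For each arc, join its two leaves by a *connector*, a path of $\ell$ edges. The resulting undirected graph has maximum degree 4, and $m_1\le n=O(m_1\ell)$.

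Place the roots of layer $l$ at level $3\ell l$. This extends to levels for all nodes such that every edge joins consecutive levels. Put $\Delta=3k\ell$, and let $j,j'$ be the roots of a pair $g,g'$.

If there is a directed path from $g$ to $g'$, then $j$ and $j'$ are at distance $\Delta$. Otherwise every simple path from $j$ to $j'$ traverses a whole connector backwards, so their distance is at least $\Delta+2\ell$.

*The rounds.* Let $M=8^{2k}$ and $\theta=(8M)^{-\Delta}/8$. The number $\theta$ has $O(\log n)$ bits. We can force a feature by offering two items that both have it.

First give every user $M-2$ rounds with feature $+1$ and rating 0. Then $M_j=M$ for all $j$, and $b=0$. Next, for each pair $j,j'$ in turn, play the following five rounds.

| Round | User | Features offered | Rating |
|---|---|---|---|
| 1 | $j$ | $+1$ | $1$ |
| 2 | $j'$ | $-1$ | $\theta$ |
| 3 | $j'$ | $+1$ and $-1$ | $0$ |
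| 4 | $j$ | $-1$ | $1$ |
| 5 | $j'$ | $+1$ | $\theta$ |

These rounds restore $b=0$. Each user belongs to at most one pair, so $M\le M_l\le2M$ and $|u_l|\le1$ for every user $l$ throughout this second phase. There are $O(n)$ rounds in all.

In round 3 the two items have the same bonus in (3). The recommendation is therefore the sign of

$$\mu_{j'}=(\Sigma^{-1})_{j'j}-\theta\,(\Sigma^{-1})_{j'j'} .$$

*Reading the distance.* Since $\Sigma=\mathrm{diag}(M_l)-N$, we have entrywise

$$\sum_{r\ge0}(2M)^{-r-1}N^r\le\Sigma^{-1}\le\sum_{r\ge0}M^{-r-1}N^r .$$

The entries of $N^r$ are at most 1, and the entries of $N$ on edges are at least $1/4$. In particular, $\frac1{2M}\le(\Sigma^{-1})_{j'j'}\le\frac2M$.

If the distance is $\Delta$, then

$$(\Sigma^{-1})_{j'j}\ge\frac{(8M)^{-\Delta}}{2M}=\frac{4\theta}M,\qquad\text{so}\qquad\mu_{j'}\ge\frac{2\theta}M .$$

If the distance is at least $\Delta+2\ell$, then $M^{-2\ell}=8^{-\Delta-k\ell}\le8^{-\Delta}/64$ gives

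$$(\Sigma^{-1})_{j'j}\le2M^{-\Delta-2\ell-1}\le\frac\theta{4M},\qquad\text{so}\qquad\mu_{j'}\le-\frac\theta{4M}.$$

Thus some round 3 recommends $+1$ if and only if a $k$-cycle survived the colouring.

Suppose that the algorithm excluded by the theorem existed, with $C_\epsilon$ large enough to cover these rounds and ratings. Use $O(k^k)$ colourings, and for each take a majority over a sufficiently large constant number of runs. This detects $k$-cycles with bounded error in time $O((m_0\log m_0)^{2-\epsilon})=O(m_0^{2-\epsilon/2})$, contradicting the hypothesis. ∎

## D Other Priors

Let $L$ be symmetric, with positive diagonal and nonpositive off-diagonal entries, and put $P=I-\mathrm{diag}(L)^{-1}L$. Suppose that $Ps\le(1-1/\kappa)s$ for a known vector $s\ge\mathbf 1$ and a known $\kappa\ge2$. Two cases are of interest:

- The identity plus the combinatorial Laplacian, used in [7], has $s=\mathbf 1$ and $\kappa=1+D_{\max}$.
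- The normalized Laplacian plus $\varepsilon I$, for $0<\varepsilon\le1$, has $s_j=\sqrt{D_j}$ and $\kappa=1+1/\varepsilon$.

Define the record of user $j$ with $\lambda L_{jj}$ in place of $2\lambda$, and let $\beta_i=\lambda L_{ii}B^2/v^2$.

**Proposition 1.** *Under these conditions, after preprocessing linear in the size of $L$ and the records, $\pi_i$ can be sampled exactly in $O((\kappa^4d+\kappa^3\beta_is_i^2)\,d^2\log(2d))$ expected operations.*

*Proof.* Put $r=1-1/\kappa$. Generate excursions by taking the first step with probabilities $P_{il}s_l/(rs_i)$ and later steps with probabilities $P_{jl}s_l/s_j$, aborting with the remaining probability. An excursion $\gamma$ then has probability $p(\gamma)/r$, and an attempt takes $O(\kappa)$ expected steps. In particular, the excursions have total weight at most $r$.

The weights of all walks are summable, because $P^k\mathbf 1\le r^ks$. The weight of a closed walk is invariant under reversal, because $L$ is symmetric. So the proof of Lemma 1 applies, with $\lambda L_{ii}$ in place of $2\lambda$ and with $\|E\|\le r$.

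For the mean, use the chain of Appendix A with $\bar h=\kappa s$, which satisfies $\mathbf 1+P\bar h\le\bar h$. It makes at most $\kappa$ visits on average, and $\|\xi\|\le\sqrt{\beta_i}\,\kappa s_i$. Lemma 2 then uses $O(\kappa^3\beta_is_i^2+\kappa d)$ steps.

For the covariance, let $\Pr(J=k)=r^k/\kappa$ and $\hat H=\kappa\psi_J\hat E_1\cdots\hat E_J$. Then $\mathbb E\hat H=\psi(E)$ and $\|\hat H\|\le2\kappa$. Lemma 2 uses $O(\kappa^2d)$ copies of $\hat Hz$, each taking $O(\kappa^2)$ expected steps. Adding the two samples as in Appendix A completes the proof. ∎
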